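# Learning Relational Theories Across the Phase Transition

Claude

*Autonomous unpublished manuscript*

**Abstract.** On random interpretations, the covering test of relational logic undergoes a phase transition, and experiments have revealed a large region around it where relational learners fail. We show that, for interpretations with independent ground atoms, the transition is no barrier to polynomial-time learning. As in those experiments, each predicate symbol occurs at most once in the target. For every fixed number of variables, conjunctions are learnable in polynomial time at all densities, with small error on both classes. Our main result allows arbitrarily many variables and conjunctions. If the variables have bounded degree, or the relations are sparse, the target theory is identified exactly. The running time is polynomial in the size of an example and in the number of examples that *any* method needs to tell the target from the theories obtained by splitting a variable. The algorithm performs no covering test and applies to targets of unbounded treewidth. It recovers the variables from the symmetries that the labels break.

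## 1 Introduction

Most relational learners alternate between proposing a rule and checking which examples it covers. The check is a constraint satisfaction problem, and Giordana and Saitta [10] observed that it has a phase transition. On a random interpretation, a short conjunction is almost always true and a long one is almost always false. In the narrow region between the two, the test is expensive.

Botta, Giordana, Saitta and Sebag [4] examined the consequences for learning. They generated conjunctions in which each predicate symbol occurs once, supplied balanced sets of random positive and negative examples, and recorded where in the parameter space each of three systems succeeded. These *competence maps* contain a large region in which all three fail. The usual explanation is that small fragments of the target cover positive and negative examples alike, so they cannot guide the search [1, 15].

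Koriche [13] approached relational learning through multiplicative updates on a closure lattice. His algorithm makes few mistakes, but it enumerates all substitutions of its variables, and its lattice may be exponential in the number of atoms. The first problem he left open was to determine its competence map. Behind this problem lies a question about all algorithms: does the phase transition make learning hard, or does it only defeat particular search strategies?

Worst-case theory does not decide the matter. Without assumptions on the examples, even conjunctions with one quantified variable are as hard to learn as DNF formulas [2]. For independent objects, the one-variable case is tractable [2, 3]. That case, however, leaves out the characteristic difficulty of relational learning, which is to discover which arguments share a variable.

We solve this discovery problem by means of symmetry. Renaming the objects in all argument positions of one variable preserves the label of an example. Renaming them in only some of these positions need not. We prove that any significant broken symmetry is visible in a small local statistic. The main obstacle is cancellation: the natural correlations between two relations can vanish although the relations are joined. We overcome it by showing that the objects of a negative example are conditionally independent copies of one another. Four objects then suffice to estimate a sum of *squared* correlations.

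This gives two guarantees. The first is exact identification with no bound on the number of variables (Theorem 1). Its cost depends on a margin which is information-theoretically necessary. The second is accurate prediction for a fixed number of variables, with no margin assumption (Theorem 3). Both hold at the transition and arbitrarily far from it on either side.

**Outline.** Section 2 defines the theories and the random model. Section 3 relates variables to symmetries and analyses three statistical tests. Section 4 presents the algorithm and its guarantees. Section 5 discusses related work and the limits of the results.

## 2 Preliminaries

We first describe the targets, and then the examples and the notion of margin.

### 2.1 Simple Relational Theories

The vocabulary has $p$ predicate symbols, with arities between $1$ and a constant $a$. There are no function symbols or constants. A *theory* is a nonempty disjunction of existentially closed, nonempty conjunctions of atoms. Distinct conjunctions use distinct variables.

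A theory is *simple* if no predicate symbol occurs twice in it and no variable occurs twice in an atom. It is *linked* if each conjunction has at least two atoms and is connected through shared variables. Some symbols of the vocabulary may be unused.

A *column* is an argument position of a predicate symbol. A simple theory partitions the columns into *blocks*. The columns occupied by one variable form a block, and each column of an unused symbol is a block by itself. A simple linked theory is determined by this partition: its symbols are those having a column in a block of size at least two, and its conjunctions are the connected components.

The *scope* of an atom is its set of variables. Atoms with the same scope are *parallel*. The *degree* of a variable is the number of distinct scopes containing it. A *split* of a theory is obtained by dividing one block into nonempty parts $A$ and $B$, and giving the columns of $B$ a fresh variable in the same conjunction. A theory implies each of its splits.

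**Example 1.** The theory
$$\exists x\exists y\exists z\;\big(R_1(x,y)\wedge R_2(y,x)\wedge R_3(y,z)\wedge R_4(z,x)\big)$$
is simple and linked. Its first two atoms are parallel, and every variable has degree two. Replacing $R_3(y,z)$ by $R_3(y',z)$ gives a split.

### 2.2 Learning from Random Interpretations

The domain is $\{1,\dots,d\}$, with $d\ge a+3$. Each symbol $R$ has a *density* $q_R\in(0,1)$, unknown to the learner. A random interpretation $I$ contains each ground atom $R(t)$ independently with probability $q_R$. We also write $R$ for the resulting set of tuples, and $I+R(t)$ for $I$ with the atom $R(t)$ inserted.

Let $T(I)\in\{0,1\}$ be the label given by the target $T$, and put
$$P=\Pr[T(I)=1],\qquad \beta=\min(P,1-P).$$
Both numbers are positive. The learner may request *positive* and *negative examples*, which are independent draws of $I$ conditioned on the label. Near the transition, where $\beta$ is at least inverse polynomial, these can be obtained by sorting ordinary labelled examples. We also allow $\beta$ to be arbitrarily small.

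The *excess* of a split $T'$ is $\Pr[T'(I)=1,\,T(I)=0]$. We say that $T$ has *margin* $\varepsilon\in(0,1]$ if every split has excess at least $\varepsilon\beta$. The next property shows that exact identification must depend on this parameter.

**Proposition 1.** *Let $T'$ be a split of $T$ with excess $\varepsilon\beta$. Any procedure that distinguishes $T$ from $T'$ with success probability $2/3$ needs at least $1/(3\varepsilon)$ examples.*

*Proof.* The two distributions of negative examples have total variation distance $\varepsilon\beta/(1-P)\le\varepsilon$. The two distributions of positive examples have distance $\varepsilon\beta/(P+\varepsilon\beta)\le\varepsilon$. Runs using $n$ examples can therefore be coupled so as to differ with probability at most $n\varepsilon$. This probability must be at least $1/3$. □

## 3 Symmetry-Based Induction

Throughout this section, $T$ is a simple theory. We examine its symmetries, then the structure of its negative examples, and finally three tests that detect shared variables.

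### 3.1 Symmetries and Influences

For a real function $\varphi$ of interpretations, define
$$\langle\varphi\rangle=\mathbb E\big[(1-T(I))\,\varphi(I)\big].$$
If $\mathbb E\varphi=0$, then $\varphi$ has mean $\langle\varphi\rangle/(1-P)$ on negative examples and mean $-\langle\varphi\rangle/P$ on positive examples. On the rarer class, its mean has absolute value $|\langle\varphi\rangle|/\beta$.

To *apply* a permutation $\pi$ of the domain to a set $C$ of columns means to replace $o$ by $\pi(o)$ in these columns, in every tuple.

**Proposition 2.** *Applying a permutation to a set $C$ of columns preserves the distribution of $I$. If $C$ is a union of blocks, it also preserves the label.*

*Proof.* The operation permutes the possible tuples of each relation, and these are present independently with equal probabilities. If $C$ is a union of blocks, applying $\pi$ to the values of the corresponding variables gives a bijection between satisfying substitutions before and after the operation. □

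For a symbol $R$ used in $T$, let $Z_R$ be the set of tuples $t$ such that the conjunction containing $R$ holds when the relation $R$ is replaced by $\{t\}$. For an unused symbol, put $Z_R=\varnothing$. Since $T$ is simple, $Z_R$ depends only on the other relations. Moreover, the conjunction containing $R$ holds exactly when $R\cap Z_R\ne\varnothing$. The *influence* of $R$ is
$$J_R=q_R\,\big\langle |Z_R|\big\rangle=q_R\sum_t\Pr\big[T(I)=0,\ T(I+R(t))=1\big].\tag{1}$$
The columns of $R$ lie in distinct blocks, so all terms of this sum are equal by Proposition 2.

**Proposition 3.** *If $T$ has margin $\varepsilon$ and a column of $R$ lies in a block of size at least two, then $J_R\ge\varepsilon\beta/d$.*

*Proof.* Consider the split that isolates this column. If it holds in a negative example, then $R$ contains a tuple that agrees with some member of $Z_R$ outside the column. There are at most $d|Z_R|$ such tuples. Given the other relations and $T(I)=0$, each is present with probability at most $q_R$. Hence the excess is at most $dJ_R$. □

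### 3.2 The Rows of a Negative Example

Let $c$ be a column of $R$ and let $o$ be an object. We write $X_o^c$ for the set obtained by taking the tuples of $R$ that have $o$ in column $c$ and deleting that entry. We call such shortened tuples *remainders*. For a unary relation, the only remainder is the empty tuple.

Fix a variable $y$ with block $Y$. The *row* of $o$ is $X_o=(X_o^c)_{c\in Y}$. The *context* $\omega$ consists of all relations having no column in $Y$. The $d$ rows are independent and identically distributed, and they are independent of $\omega$.

A *pattern* $e$ chooses a remainder $e_c$ for each $c\in Y$. A row *contains* $e$ if $e_c\in X_o^c$ for every $c$. The same terminology applies to the restriction $e_A$ of $e$ to a set $A\subseteq Y$.

A pattern is *completing* for $\omega$ if some assignment to the other variables of the conjunction of $y$ satisfies all its atoms without $y$ and gives the remainder $e_c$ in each column $c\in Y$. A row is *safe* if it contains no completing pattern. Finally, put $w(\omega)=\Pr[T(I)=0\mid\omega]$, so that $\mathbb E\,w=1-P$.

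**Proposition 4.** *Suppose that $w(\omega)>0$. Given $\omega$ and $T(I)=0$, the rows are independent. Their common law $\nu_\omega$ is that of a row conditioned on being safe.*

*Proof.* The context determines the truth of all other conjunctions, and they are false because $w(\omega)>0$. The label is therefore $0$ exactly when every row is safe. This imposes the same condition separately on each of the independent rows. □

The law $\nu_\omega$ changes from one example to the next, and computing it may be as hard as a covering test. The learner will only use the fact that it exists.

### 3.3 Three Tests for Shared Variables

The first test looks for parallel atoms. Take distinct symbols $R,S$ of the same arity $\ell$, a reordering of the columns of $S$, and a position $i\le\ell$. Let $t=(1,\dots,\ell)$, and let $t'$ be $t$ with its $i$th entry replaced by $\ell+1$. Reading $S$ in the chosen order, define
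$$U=\mathbf 1[t\in R]\,\big(\mathbf 1[t'\in S]-\mathbf 1[t\in S]\big).$$
The two *sides* of this test are the $i$th column of $R$ and the $i$th column of $S$.

The second test is suited to sparse relations. Its sides are columns $c,c'$ of distinct relations:
$$V=\mathbf 1[X_1^c=\varnothing]\,\big(|X_1^{c'}|-|X_2^{c'}|\big).$$

The sides of the third test are disjoint nonempty sets $A,B$ of columns, all from distinct relations. Writing $K_A(o,o')=\prod_{c\in A}|X_o^c\cap X_{o'}^c|$, define
$$W=K_A(1,2)\,\big(K_B(1,2)-2K_B(1,3)+K_B(3,4)\big).$$

None of these tests gives a false signal.

**Proposition 5.** *Each test $\varphi$ satisfies $\mathbb E\varphi=0$. If no block meets both of its sides, then $\langle\varphi\rangle=0$.*

*Proof.* Each test is a linear combination of products whose coefficients sum to zero. The products are transformed into one another by applying permutations to the second side. This gives $\mathbb E\varphi=0$.

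For the second claim, apply these permutations to the union $C$ of the blocks meeting the second side. By Proposition 2, this preserves $\langle\cdot\rangle$. The set $C$ avoids the first side, so we only have to check that its additional columns do not affect the products.

For $V$ and $W$, the additional columns merely permute remainders. This preserves cardinalities and sizes of intersections. For $U$, use the transposition of $i$ and $\ell+1$. The block $C$ contains no other column of $S$. If it contains column $j$ of $R$, then $j\ne i$, and the transposition fixes the entry $t_j=j$. □

We now show when each test gives a large signal.

**Proposition 6.** *If the atoms of $R$ and $S$ have the same argument list under the chosen reordering, then for every position $i$,*
$$\langle U\rangle\ge \frac{J_RJ_S}{d^{2a}\beta}.$$

*Proof.* Use the rows of the variable at position $i$, and fix a context with $w>0$. The tuples $t$ and $t'$ have the same remainder. Let $b$ and $b'$ indicate its presence in the $R$-part and the $S$-part of a row. By Proposition 4, the conditional mean of $U$ is $-\mathrm{Cov}_{\nu_\omega}(b,b')$.

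Safety depends on these two bits only through their product. Let $\alpha$ be the probability that a row is safe given $bb'=0$, and let $\alpha-u$ be that probability given $bb'=1$. Then $0\le u\le\alpha$, and a row is safe with probability $N=\alpha-q_Rq_Su>0$. Put
$$\kappa=q_Rq_S(1-q_R)(1-q_S),\qquad z=u/N.$$
If $p_{ij}$ denotes the $\nu_\omega$-probability of $(b,b')=(i,j)$, then
$$-\mathrm{Cov}_{\nu_\omega}(b,b')=p_{10}p_{01}-p_{11}p_{00}=\frac{\kappa\alpha u}{N^2}\ge\kappa\max(z,z^2),$$
because $\alpha\ge N$ and $\alpha\ge u$.

Set $z=0$ when $w=0$, and let $\Pi=\mathbb E[wz]$. When $w>0$ we have $wz=N^{d-1}u$. Thus $\Pi$ is the probability that the other ground atoms make the label equal to $\mathbf 1[t\in R\cap S]$. It follows that $q_Rq_S\Pi\le P$, and by (1),
$$J_R=d^\ell q_Rq_S(1-q_R)\Pi,\qquad J_S=d^\ell q_Rq_S(1-q_S)\Pi.$$
The Cauchy–Schwarz inequality gives $\mathbb E[wz^2]\ge\Pi^2/(1-P)$. Consequently,
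$$\langle U\rangle\ge\kappa\max\Big(\Pi,\frac{\Pi^2}{1-P}\Big)\ge\frac{\kappa q_Rq_S\Pi^2}{\beta}=\frac{J_RJ_S}{d^{2\ell}\beta}.\qquad\square$$

**Proposition 7.** *If $c$ and $c'$ lie in the same block and $c'$ is a column of $S$, then*
$$\langle V\rangle\ge\Pr[X_1^c=\varnothing]\;J_S/d.$$

*Proof.* Let $E$ be the event $X_1^c=\varnothing$. On $E$, the first row is safe whatever its other parts contain. Fix a remainder $x$ for $c'$, and let $t$ be the tuple with remainder $x$ and object $2$ in column $c'$. The contribution of $x$ to $\langle V\rangle$ is
$$q_S\Pr[E,\,T(I)=0]-q_S\Pr[E,\,T(I+S(t))=0]=q_S\Pr[E\cap G_t],$$
where $G_t$ is the event that $T(I)=0$ and $T(I+S(t))=1$.

The event $G_t$ is the intersection of "the first row is safe" with an event $G'_t$ that does not involve the first row. Since $E$ implies safety,
$$\Pr[E\cap G_t]=\Pr[E]\Pr[G'_t]\ge\Pr[E]\Pr[G_t].$$
Summing over $x$ gives a fraction $1/d$ of the sum in (1). □

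For dense relations the event $E$ is too rare to observe. One might try to correlate the sizes of two parts of a row instead, but this can fail completely.

**Example 2.** Let $T=\exists y\exists x\,(Q(y)\wedge R(y,x)\wedge S(y,x))$, and put $s=q_Rq_S$. A row of $y$ is safe with probability $N(s)=1-q_Q+q_Q(1-s)^d$. Differentiating $\log N$ with respect to the log-odds of $q_R$ and $q_S$ shows that, in a negative example, the sizes of the $R$-part and the $S$-part of a row have covariance $\kappa\,(sN'/N)'$. The function $sN'/N$ vanishes at $s=0$ and $s=1$. By Rolle's theorem, there are densities at which this covariance is exactly zero.

The third test is immune to cancellation, whether between tuples or between contexts.

**Proposition 8.** *Let $A,B$ partition a block $Y$, and let $\gamma$ be the excess of the corresponding split. Let $q_Y$ be the product of the densities of the relations meeting $Y$, and put $L=d^{(a-1)|Y|}$. Then*
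$$\langle W\rangle\ge\frac{\gamma^2}{d^4L\,\min(1-P,\;P/q_Y)}\ge\frac{q_Y\gamma^2}{d^4L\beta}.$$

*Proof.* Fix a context with $w>0$. Write $\nu(e)$ for the $\nu_\omega$-probability that a row contains $e$, and likewise for $e_A$ and $e_B$. The quantity $K_A(o,o')$ counts the restricted patterns $e_A$ contained in both rows $o$ and $o'$. By Proposition 4, the three products in $W$ have conditional means
$$\sum_e\nu(e)^2,\qquad\sum_e\nu(e)\nu(e_A)\nu(e_B),\qquad\sum_e\nu(e_A)^2\nu(e_B)^2.$$
Therefore
$$\langle W\rangle=\mathbb E\Big[w\sum_e\big(\nu(e)-\nu(e_A)\nu(e_B)\big)^2\Big].\tag{2}$$

Let $h(\omega)$ be the sum of $\nu(e_A)\nu(e_B)$ over completing patterns, with $h=0$ when $w=0$. Every completing pattern has $\nu(e)=0$, and there are at most $L$ patterns. Keeping only the completing ones in (2) and applying Cauchy–Schwarz gives
$$\langle W\rangle\ge\mathbb E[wh^2]/L.\tag{3}$$

Suppose that the split holds in a negative example. Then, for some completing $e$, one row contains $e_A$ and a different row contains $e_B$. A union bound and Proposition 4 give $\gamma\le d^2\,\mathbb E[wh]$. By Cauchy–Schwarz again,
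$$\gamma^2\le d^4\;\mathbb E[wh^2]\;\mathbb E\big[w\,\mathbf 1[h>0]\big].\tag{4}$$

The last factor is at most $\mathbb E\,w=1-P$. Also, if $h>0$ then a completing pattern exists, and an unconditioned first row contains it with probability $q_Y$. Hence $q_Y\Pr[h>0]\le P$, and the last factor is at most $P/q_Y$ as well. Combining these bounds with (3) and (4) proves the result. □

## 4 Learning by Closure of Joins

The algorithm is given in Figure 1. It collects *joins*, which are assertions that some columns share a variable, and takes their transitive closure. Its parameters are a degree bound $r\ge2$, a threshold $\tau$ and a sample size $n$. A test *fires* if its average over the positive examples, or over the negative examples, has absolute value at least $\tau/2$.

> **Merging**
>
> 1. Draw $n$ examples of each class.
> 2. For each pair $R,S$ of equal arity and each reordering of $S$: if $U$ fires at every position, match $R$ with $S$ and join the corresponding columns.
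> 3. From now on, replace each connected group of matched relations by their intersection, with columns aligned by the joins.
>
> **Joining**
>
> 4. Draw $n$ fresh examples of each class.
> 5. Join $c$ and $c'$ whenever their test $V$ fires.
> 6. For each set $Y$ of $2$ to $r$ columns from distinct relations: if $W$ fires for every partition of $Y$ into two nonempty sides, join all of $Y$.
>
> **Closure**
>
> 7. Take the transitive closure of the joins on the original columns, and return the corresponding linked theory.

**Fig. 1.** Closure of joins

### 4.1 Exact Identification

The *density of a scope* is the product of the densities of its atoms. If a scope has $\ell$ variables and density $q$, its *vacancy* is $(1-q)^{d^{\ell-1}}$. This is the probability that a given object is absent from a given column of the intersected relation. For $0<v\le1/2$, call the target $(r,v)$-*local* if each variable has degree at most $r$ or belongs to a scope of vacancy at least $v$.

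We can now state the main result. It places no bound on the number of variables, on the treewidth, or on the probability of either class.

**Theorem 1.** *Let $T$ be simple, linked and $(r,v)$-local, with margin $\varepsilon$. For $\delta\in(0,1)$, set*
$$\tau=v\,\varepsilon^2d^{-2ar-2},\qquad M=3\,a!\,(2ap)^r,\qquad n=\big\lceil 8\,d^{2ar}\tau^{-2}\ln(4M/\delta)\big\rceil.$$
*With probability at least $1-\delta$, the algorithm returns $T$, up to the names of its variables. It uses $4n$ examples and $O(nMrd^a)$ arithmetic operations. Even if the assumptions on margin and locality fail, all its joins are correct with probability at least $1-\delta$.*

*Proof.* There are at most $a\cdot a!\,p^2$ tests $U$, at most $(ap)^2$ tests $V$, and at most $(2ap)^r$ tests $W$. This is at most $M$ in total. Each test is bounded in absolute value by $d^{ar}$ and takes $O(rd^a)$ operations per example. This gives the running time.

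By Hoeffding's inequality, an empirical average differs from its mean by $\tau/2$ or more with probability at most $2\exp(-n\tau^2/(8d^{2ar}))$. For the second stage, this holds conditionally on the first. So with probability at least $1-\delta$, all averages are within less than $\tau/2$ of their means. Assume that this happens. Then a test with $\langle\varphi\rangle=0$ does not fire, and a test with $\langle\varphi\rangle\ge\tau\beta$ does.

*All joins are correct.* By Proposition 5, step 2 matches only parallel atoms and aligns their columns correctly. The intersected relations again have independent ground atoms, with the densities multiplied. On these relations, $T$ is expressed by a simple theory, so Section 3 applies to the second stage. Step 5 is correct by Proposition 5. If a set $Y$ in step 6 meets several blocks, separate one of these blocks from the rest of $Y$. The corresponding test does not fire, so $Y$ is not joined.

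*All parallel atoms are merged.* For two parallel atoms, Propositions 3 and 6 give
$$\langle U\rangle\ge\varepsilon^2\beta\,d^{-2a-2}\ge\tau\beta$$
at every position. The merged theory thus has one atom per scope. Each of its splits is a split of $T$, so it still has margin $\varepsilon$.

*All remaining blocks are found.* Let $Y$ be a block of the merged theory with $|Y|\ge2$. Suppose first that some $c\in Y$ belongs to a scope of vacancy at least $v$. For every other $c'\in Y$, Propositions 3 and 7 give $\langle V\rangle\ge v\varepsilon\beta/d^2\ge\tau\beta$. So step 5 joins the whole block.

Otherwise $|Y|\le r$, and all the scopes concerned have vacancy below $1/2$. Since $(1-q)^{d^{\ell-1}}\ge1-qd^{\ell-1}$, each has density greater than $1/(2d^{a-1})\ge d^{-a}$. Hence $q_Y\ge d^{-ar}$. For every partition of $Y$, Proposition 8 gives
$$\langle W\rangle\ge\varepsilon^2\beta\,d^{-ar-4-(a-1)r}\ge\tau\beta,$$
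where we used $r\ge2$. So step 6 joins $Y$.

The closure of the joins is therefore the partition of $T$, which determines $T$. □

The cost is polynomial in $p$, $d$ and $1/\varepsilon$ in each of the following cases.

- *Bounded degree.* Take $v=1/2$. The densities are arbitrary.
- *At most $k$ variables per conjunction, for fixed $k$.* Degrees are then at most $k^{a-1}$, however many atoms and conjunctions there are.
- *Sparse relations, with arbitrary degrees.* Suppose that the densities are at most $1/2$ and that an object occurs on average at most $\Delta=O(\log(pd))$ times in each column. Take $r=2$ and $v=\min(1/2,4^{-\Delta})$.

By Proposition 1, the largest margin $\varepsilon$ of the target already forces $\Omega(1/\varepsilon)$ examples on any method that must tell it from its splits. For a given margin, the number of examples in Theorem 1 grows only logarithmically with the vocabulary.

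The next example shows that the margin can be inverse polynomial at the very centre of the transition, for targets of unbounded treewidth.

**Example 3.** Take a connected, cubic, arc-transitive graph with $k$ vertices and $m$ edges. Hexagonal tilings of the torus provide such graphs of unbounded treewidth. Let $T$ have one variable per vertex and one binary atom, with its own symbol, per edge. Suppose that $d\ge\ln(8m)$. By continuity, we can choose a common density $q$ with $P=1/2$. Since $P\le d^kq^m$ and $m>k$, we have $q\ge1/d$.

Every split isolates one column, and by arc-transitivity all splits have the same excess $\gamma$. The Efron–Stein inequality [9] bounds the variance of a function of independent inputs by the sum of its expected variances in each input, the others being fixed. Taking the relations as inputs gives
$$1/4\le\sum_R\Pr[T(I)=0,\ Z_R\ne\varnothing].$$
Choose $R$ whose term is at least $1/(4m)$. The part of this event where $Z_R$ contains all tuples has probability at most $(1-q)^{d^2}\le e^{-d}\le1/(8m)$.

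On the rest of the event, some tuple outside $Z_R$ differs in just one entry from a tuple inside it. That outside tuple is present with conditional probability $q$, and then one of the two splits isolating a column of $R$ holds. Hence $2\gamma\ge q/(8m)$, and $T$ has margin $1/(8md)$.

These targets are therefore identified in time polynomial in $p$ and $d$, from ordinary labelled examples. By contrast, their covering test has no polynomial worst-case algorithm unless the exponential time hypothesis fails [14].

The third test does not require uniform densities. In a *latent model*, each pair of a column $c$ and an object $o$ receives an independent uniform label $\xi_{c,o}\in[0,1]$. Given these labels, each tuple $t$ of a relation $R$ with columns $c_1,\dots,c_\ell$ is present independently with probability $g_R(\xi_{c_1,t_1},\dots,\xi_{c_\ell,t_\ell})$. The measurable functions $g_R$ are arbitrary and unknown. This allows skewed degrees and communities within each relation.

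**Theorem 2.** *Consider a latent model with $P<1$. Let $T$ be simple and linked, with each variable in at most $r$ atoms. Suppose that every split holds in a negative example with probability at least $\varepsilon$. Then steps 6 and 7, run on $n$ negative examples with the parameters of Theorem 1 for $v=1/2$, return $T$ with probability at least $1-\delta$.*

*Proof.* Proposition 2 still holds, since the labels of a column can be permuted along with its objects. Hence so does Proposition 5.

For a block $Y$, add to the context the labels of all columns outside $Y$. Given this context, the rows are independent and identically distributed. Proposition 4 and relations (2)–(4) therefore remain valid. Bound the last factor of (4) by $1-P$, and use $\gamma\ge\varepsilon(1-P)$. This shows that, for every partition of $Y$, the mean of $W$ on negative examples is at least $\varepsilon^2/(d^4L)\ge\tau$. The concentration argument and the analysis of step 6 are as in Theorem 1. □

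### 4.2 Prediction Without a Margin

When the margin is very small, exact identification is out of reach, but one can still ask for accurate predictions. This is the criterion of [4], where the target is a single conjunction with a fixed number of variables. In that setting no margin is needed.

**Theorem 3.** *Fix $k$ and $a$. There is an algorithm with the following guarantee for every simple conjunction $T$ with at most $k$ variables, all densities, and all $\eta,\delta\in(0,1)$. It runs in time polynomial in $p$, $d$, $1/\eta$ and $\log(1/\delta)$. With probability at least $1-\delta$, it returns a conjunction with at most $k$ variables whose error is at most $\eta$ on positive examples and at most $\eta$ on negative examples.*

*Proof.* The target has at most $s=k^a$ scopes. Put
$$\theta=\frac{\eta}{6p\,d^k(2d^a)^s}.$$
For a symbol $R$ of arity $\ell$, equation (1) gives $\langle |R|-q_Rd^\ell\rangle=-J_R$. So the mean size of $R$ on positive examples exceeds its mean size on negative examples by
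$$\rho_R=\frac{J_R}{P(1-P)}.$$
Estimate each $\rho_R$ within $\theta$, and keep $R$ if the estimate is at least $2\theta$. A kept symbol occurs in $T$ and has $J_R\ge\theta\beta/2$. A discarded symbol has $\rho_R\le3\theta$.

Run the merging stage on the kept symbols with $\tau=\theta^2/(4d^{2a})$. By Propositions 5 and 6, it groups them exactly by scope. Form a list of at most $k^{as}$ candidate conjunctions by assigning one of $k$ variables to each merged column. This list contains the conjunction $T_0$ of the kept atoms of $T$, where an empty conjunction is read as true.

The conjunction $T_0$ makes no error on positive examples. We claim that its error on negative examples is at most $\eta/2$. For the analysis, intersect the discarded atoms of $T$ scope by scope. This gives relations $R_1,\dots,R_b$ with densities $q_1,\dots,q_b$, where $b\le s$.

For any relation used in a single conjunction,
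$$J_R=\mathbb E\big[q_R|Z_R|(1-q_R)^{|Z_R|}\big]=(1-q_R)\Pr\big[|R\cap Z_R|=1\big].\tag{5}$$
The last event says that the satisfying substitutions induce exactly one tuple on the scope of $R$. It is the same event for parallel atoms and for their intersection. Since $1-\prod q_R\le\sum(1-q_R)$, we obtain
$$\sum_{j=1}^bJ_{R_j}\le3\theta p\,P(1-P).\tag{6}$$
If some $q_j$ were below $1/(2d^a)$, then (5) would give $J_{R_j}\ge\frac12\mathbb E[q_j|Z_{R_j}|]\ge P/2$. This contradicts (6), because $3\theta p<1/2$. Hence $q_j\ge1/(2d^a)$ for all $j$.

Suppose that $T_0(I)=1$ and $T(I)=0$. Then one of the at most $d^k$ substitutions determines ground atoms $R_1(t_1),\dots,R_b(t_b)$ whose insertion makes $T$ true. Insert them in this order. For a fixed substitution, inserting the first $j-1$ atoms has the same effect on the distribution as conditioning on their presence. So the label changes at step $j$ with probability at most
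$$\frac{\Pr[T(I)=0,\ T(I+R_j(t_j))=1]}{q_1\cdots q_{j-1}}\le\frac{J_{R_j}}{q_1\cdots q_j}.$$
Summing over substitutions and steps, and using (6),
$$\Pr[T_0(I)=1,\,T(I)=0]\le d^k(2d^a)^s\cdot3\theta p\,(1-P)=\tfrac\eta2(1-P).$$
This proves the claim.

Finally, estimate both errors of every candidate within $\eta/4$, and return a candidate minimizing the larger estimate. Both of its errors are then at most $\eta$. Each covering test examines at most $d^k$ substitutions. All estimates concern polynomially bounded variables at inverse-polynomial accuracy, so by Hoeffding's inequality polynomially many examples make them all correct with probability at least $1-\delta$. □

## 5 Conclusions

For simple conjunctions with a fixed number of variables, the competence map of polynomial-time learning on independent random interpretations has no failure region. With unboundedly many variables of bounded degree, or with sparse relations, exact identification costs only polynomially more than the data needed to tell the target from its splits. In particular, a theory can be learned at the phase transition without ever being evaluated.

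**Related Work.** The phase transition and the failure region were found experimentally in [10, 4] and are surveyed in [15]. Alphonse and Osmani [1] attributed the failures to plateaus in heuristic search, and showed that near-miss examples help to cross them. Our examples are random, and the guarantees cover every target in the stated classes. Koriche's algorithm [13] allows repeated symbols and adversarial examples, but its cost is exponential in the number of variables and may be exponential in the number of atoms.

Haussler [12] proved hardness results for existential conjunctive concepts. Ten Cate, Funk, Jung and Lutz [6] showed that even restricted conjunctive queries are not efficiently PAC learnable under arbitrary distributions, although they become so with membership queries. Classical positive results rely on restrictions such as determinacy [8] or constant locality [7]. For random objects, the closest guarantees are the multiple-instance results of Auer, Long and Srinivasan [2] and of Blum and Kalai [3]. These allow general attribute distributions but have a single quantified variable. We know of no earlier polynomial guarantee for learning joins throughout the phase diagram.

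Several ingredients come from elsewhere. Estimating influences and pairwise interactions is standard in learning read-once formulas under product distributions [16]. Searching over small neighbourhoods under a nondegeneracy condition resembles the reconstruction of Markov random fields by Bresler, Mossel and Sly [5]. The test $W$ has the form of the Hilbert–Schmidt independence criterion of Gretton et al. [11]. Here that criterion is applied to a hidden law that changes with every example, and it is bounded below by the logical effect of splitting a variable.

**Perspectives.** The results have three limits. First, the exponent in Theorem 1 grows with the degree when relations are dense, and we do not know whether this is necessary. Second, repeated predicate symbols destroy the symmetries we use. Allowing conjunctions to share symbols already includes monotone DNF under product distributions, on a domain with one object. Third, the generator of [4] fixes the size of each relation and repairs examples to balance the classes, whereas we use independent atoms and exact conditioning. Our sample bounds are also far above the sample sizes of those experiments. It remains open how few examples an efficient learner needs at each point of the map.
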